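\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\act}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}

\title[Feedback equilibria and holonomic measures]{Ergodic N-player games: smooth feedback equilibria and holonomic measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the deterministic ergodic $N$-player game on the $d$-dimensional torus, with smooth uniformly convex Lagrangians of quadratic growth and smooth couplings. We assume $d\lfloor N/2\rfloor\ge 8$, which excludes finitely many pairs $(d,N)$ with $N\ge2$. We also assume that some holonomic measure costs every player strictly less than his minmax value, which holds for an open and dense set of couplings. We prove that the game then has exact Nash equilibria in $C^\infty$ stationary feedback strategies, valid from every initial position. The closure of the set of their occupation measures is the set of all holonomic measures that cost no player more than his minmax value. In particular, mixed equilibria made of Mather measures are limits of pure feedback equilibria. We also give strictly monotone couplings for which every probability measure on the torus is a mean field limit of such equilibria.
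\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFG) were proposed in \cite{LL,HMC} as a description of Nash equilibria with many players. How well they serve this purpose depends on what the players observe. Convergence results are available when each player observes only his own state \cite{LL,FS}, for open-loop ergodic games under displacement monotonicity \cite{TZ}, and for feedback equilibria of monotone games with noise and finite horizon \cite{CDLL}.

Without noise, even the existence of feedback equilibria is a problem. The usual method requires a smooth solution of the Nash system, a system of first-order Hamilton-Jacobi equations whose Cauchy problem is in general ill posed \cite{BS}. Much of the theory concerns linear-quadratic games or a scalar state, where there may be a continuum of equilibria \cite{TM,BP}. More is known when the players have memory. Trigger strategies then give versions of the folk theorem of repeated games \cite{AS}; see \cite{THL,BCR}. Cardaliaguet and Rainer \cite{CR} used approximate equilibria of this kind to obtain an interval of mean field limits in a stochastic ergodic game.

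Mendico \cite{Me} brought weak KAM theory to the deterministic game in which player $i$ controls the velocity of $x_i\in\T^d$ and pays the long-time average of
\[
L^i(x_i,\dot x_i)+F^i(x_1,\dots,x_N).
\]
He obtains a pure equilibrium, in feedback form, when the Nash system has a smooth solution. Since such a solution need not exist, he turns to mixed strategies, finds equilibria made of Mather measures, and relates them to the ergodic MFG system of \cite{Ca}. This leaves three questions. Do pure equilibria exist without a smooth solution of the Nash system? Which measures do they generate? What are their limits as $N\to\infty$?

In this work we answer these questions for stationary feedback strategies. We assume smooth data, uniformly convex Lagrangians of quadratic growth, and $d\lfloor N/2\rfloor\ge8$. The minmax value of player $i$ is the minimal action of $L^i+\max_{x_{-i}}F^i$. Every occupation measure of an equilibrium is holonomic, that is, a limit of closed curves, and costs no player more than his minmax value. Our main result, Theorem \ref{thm:main}, is the converse. If one holonomic measure satisfies all these inequalities strictly, then every holonomic measure that satisfies them is a limit of occupation measures of exact equilibria. These equilibria are $C^\infty$ vector fields on $\T^{dN}$. They use neither memory nor time, and they are equilibria from every initial position. The strictness condition holds for an open and dense set of couplings (Corollary \ref{cor:generic}). We know of no earlier existence theorem or characterization for smooth feedback equilibria in a class of deterministic games of this generality.

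The proof rests on a principle of weak KAM theory: to minimize an ergodic cost one needs only a smooth \emph{subsolution}, with equality on the supports of the invariant measures. We build a flow whose only invariant measure is carried by a prescribed closed curve, together with one such subsolution for each player. We borrow holonomic measures from Ma\~n\'e \cite{Man}, the slowing down of an ergodic flow from Stepanoff (see \cite{Ox}), general position arguments from Whitney (see \cite{Hi}), and incentives through continuation values from repeated games \cite{APS}.

Our feedbacks are not symmetric in the players, and we have no uniform bound on their size. We do not claim that they come from solutions of the Nash system.

Section \ref{sec:known} recalls holonomic measures. Section \ref{sec:game} defines the game and states the main theorem. Section \ref{sec:curves} reduces it to closed curves in general position, and Section \ref{sec:construction} constructs the equilibria. Section \ref{sec:limit} treats the mean field limit, and Section \ref{sec:future} lists what remains open.

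\section{Known facts on holonomic measures}\label{sec:known}

Let $\T=\R/\Z$. Smooth means $C^\infty$. A smooth closed curve $\alpha:\R/T\Z\to\T^k$, possibly constant, defines a probability measure $\mu_\alpha$ on $\T^k\times\R^k$ by
\[
\int f\,d\mu_\alpha=\frac1T\int_0^Tf(\alpha(t),\dot\alpha(t))\,dt.
\]

\begin{definition}[{\bf Holonomic measures}]
The set $\HH(\T^k)$ is the closure of the set of measures $\mu_\alpha$ in the Wasserstein distance $W_2$.
\end{definition}

This is the definition of \cite{Man}, adapted to quadratic growth. Integrals of continuous functions with at most quadratic growth are continuous on $\HH(\T^k)$.

Two pieces of curves with bounded speed can be joined smoothly by an arc of duration one and bounded speed. Running many times through several closed curves and joining the pieces shows that $\HH(\T^k)$ is convex. In the same way, $\HH(\T^k)$ contains every limit of time averages along a $C^1$ curve with bounded speed. By the ergodic theorem, it contains every compactly supported invariant probability measure of a smooth second-order differential equation.

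Let $L$ be a Tonelli Lagrangian with quadratic growth, let $H(x,p)=\sup_v\{p\cdot v-L(x,v)\}$, and let $V\in C(\T^k)$. The \emph{minimal action} is
\[
\act(L+V)=\inf_{\mu\in\HH(\T^k)}\int(L+V)\,d\mu .
\]
For smooth $V$, the number $-\act(L+V)$ is the Ma\~n\'e critical value, and the infimum is attained at the Mather measures, which have compact support \cite{Mat,Man}.

\begin{theorem}[\cite{CIPP}]\label{thm:sub}
If $\lambda<\act(L+V)$, there is a smooth function $u$ such that $\lambda+H(x,-Du(x))<V(x)$ on $\T^k$.
\end{theorem}

For smooth $V$ this is the inf-max formula for the critical value. The case of continuous $V$ follows by uniform approximation.

\section{N-player games in feedback strategies}\label{sec:game}

Put $n=dN$. We write $x=(x_i,x_{-i})\in\T^n$ and $x_I=(x_j)_{j\in I}$, and likewise for vectors and gradients. Inequalities between vectors are componentwise. Our standing assumptions are the following.
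\begin{itemize}
\item[{\bf (L)}] Each $L^i:\T^d\times\R^d\to\R$ is smooth, with $D^2_vL^i\ge C_0^{-1}{\rm Id}$ and $L^i\le C_0(1+|v|^2)$. Its Hamiltonian is $H^i$.
\item[{\bf (F)}] Each $F^i:\T^n\to\R$ is smooth.
\item[{\bf (D)}] $d\lfloor N/2\rfloor\ge8$.
\end{itemize}

A \emph{feedback} is a Lipschitz vector field $b=(b_1,\dots,b_N)$ on $\T^n$. An \emph{$i$-deviation} from $b$ is an absolutely continuous curve with $\dot x_i\in L^2_{\rm loc}$ and $\dot x_{-i}=b_{-i}(x)$. The average cost of a curve is
\[
J^i_T(x(\cdot))=\frac1T\int_0^T\big(L^i(x_i,\dot x_i)+F^i(x)\big)\,dt.
\]

\begin{definition}[{\bf Feedback Nash equilibria}]\label{def:nash}
A feedback $b$ is an \emph{equilibrium} if, for every orbit $x(\cdot)$ of $b$, every $i$ and every $i$-deviation $\tilde x(\cdot)$ with $\tilde x(0)=x(0)$,
\begin{equation}\label{eq:nash}
\limsup_{T\to\infty}J^i_T(x(\cdot))\le\liminf_{T\to\infty}J^i_T(\tilde x(\cdot)).
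\end{equation}
An \emph{equilibrium measure} is a limit point, as $T\to\infty$, of $\frac1T\int_0^T\delta_{(x(t),\dot x(t))}dt$ along an orbit of an equilibrium. An equilibrium is \emph{periodic} if it is smooth and its flow has exactly one invariant probability measure, carried by a periodic orbit.
\end{definition}

Condition \eqref{eq:nash} implies the Nash property whether costs are defined by $\liminf$, as in \cite{Me}, or by $\limsup$. A periodic equilibrium with orbit $\gamma$ generates $\mu_\gamma$ from every initial position.

\begin{remark}
If strategies are functions of time only, equilibria in the sense of \eqref{eq:nash} may fail to exist for an open set of couplings. Let $L^1=L^2=|v|^2/2$, and let $F^1$ and $-F^2$ be within $\eps$ of $V(x_1-x_2)$. Each of the first two players can copy the path of the other with the shift he prefers. Adding the two resulting inequalities eliminates the kinetic energies and gives $\max V-\min V\le4\eps$.
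\end{remark}

Write $\HH=\HH(\T^n)$. Define the costs of $\mu\in\HH$ and the \emph{minmax values} by
\[
J_i(\mu)=\int\big(L^i(x_i,v_i)+F^i(x)\big)\,d\mu,\qquad
\overline\lambda_i=\act(L^i+F^i_+),
\]
where $F^i_+(x_i)=\max_{x_{-i}}F^i(x_i,x_{-i})$. Set
\[
\FF=J(\HH)\subset\R^N,\qquad \RR=\{\mu\in\HH:\ J(\mu)\le\overline\lambda\}.
\]
The strictness condition is the following.
\begin{itemize}
\item[{\bf (S)}] There is $\mu\in\HH$ with $J(\mu)<\overline\lambda$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume {\bf (L)}, {\bf (F)} and {\bf (D)}.
\begin{itemize}
\item[($i$)] Every equilibrium measure belongs to $\RR$.
\item[($ii$)] Let $\mu\in\HH$, and suppose that $\lambda=J(\mu)$ is an interior point of $\FF$ with $\lambda<\overline\lambda$. Then there are periodic equilibria with cost vector exactly $\lambda$ whose measures converge to $\mu$ in $W_2$.
\item[($iii$)] If {\bf (S)} holds, then periodic equilibria exist and their measures are dense in $\RR$. Thus $\RR$ is the closure of the set of equilibrium measures.
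\end{itemize}
\end{theorem}

The set $\FF$ is also determined by minimal actions. For $\theta\in(0,\infty)^N$, let $L_\theta=\sum_i\theta_i(L^i+F^i)$, which is a Tonelli Lagrangian on $\T^n$.

\begin{lemma}\label{lem:feasible}
The set $\FF$ is convex, has nonempty interior, and its closure is
\[
\{\lambda\in\R^N:\ \theta\cdot\lambda\ge\act(L_\theta)\ \text{for all }\theta\in(0,\infty)^N\}.
\]
\end{lemma}

\begin{proof}
The set $\FF$ is convex and bounded below. If player $i$ runs along a closed line with increasing speed while the others rest, then $J_i\to\infty$ and the other costs stay bounded. Hence $\overline\FF+[0,\infty)^N\subset\overline\FF$. A point outside $\overline\FF$ is therefore strictly separated from it by some $\theta\ge0$. Since $\FF$ is bounded below, we may perturb $\theta$ to be positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}($i$)]
Orbits have bounded speed, so an equilibrium measure $\mu$ is holonomic. Player $i$ may join any closed curve $\alpha$ in $\T^d$ and follow it forever. By \eqref{eq:nash}, $J_i(\mu)\le\int(L^i+F^i_+)\,d\mu_\alpha$. Now take the infimum over $\alpha$.
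\end{proof}

Given $\lambda\in\R^N$, a function $v$ and a vector field $b$, put
\[
\GG^i[v,b]=b_{-i}\cdot D_{-i}v-H^i(x_i,-D_iv)+F^i-\lambda_i .
\]
This expression is affine in $b$.

\begin{lemma}\label{lem:verif}
Let $b$ be a smooth vector field whose only invariant probability measure is carried by a periodic orbit $\gamma$, and let $\lambda=J(\mu_\gamma)$. Suppose that there are smooth functions $v^i$ with $\GG^i[v^i,b]\ge0$ on $\T^n$ for all $i$. Then $b$ is a periodic equilibrium.
\end{lemma}

\begin{proof}
By unique ergodicity, $J^i_T\to\lambda_i$ along every orbit. Along an $i$-deviation, Fenchel's inequality gives
\[
\frac d{dt}v^i(x(t))\ge D_iv^i\cdot\dot x_i+H^i(x_i,-D_iv^i)-F^i+\lambda_i\ge\lambda_i-L^i(x_i,\dot x_i)-F^i .
\]
Hence $J^i_T\ge\lambda_i-2\|v^i\|_\infty/T$.
\end{proof}

\section{From holonomic measures to closed curves}\label{sec:curves}

Split the players into two groups, $I_1=\{1,\dots,\lfloor N/2\rfloor\}$ and its complement $I_2$. By {\bf (D)}, $d|I_k|\ge8$ for $k=1,2$. Let $k(i)$ be the index of the group that does \emph{not} contain $i$. Given $\lambda$, define the energies
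\[
E_i(x,v)=v_i\cdot D_vL^i(x_i,v_i)-L^i(x_i,v_i)-F^i(x)+\lambda_i .
\]

\begin{definition}[{\bf Admissible curves}]
Let $\gamma:\R/T\Z\to\T^n$ be a smooth embedding, let $\lambda=J(\mu_\gamma)$, and write $E_i(t)=E_i(\gamma(t),\dot\gamma(t))$. We call $\gamma$ \emph{admissible} if the following hold.
\begin{itemize}
\item[{\bf (A1)}] The functions $E_1(t),\dots,E_N(t)$ are linearly independent, and at some time they are all positive.
\item[{\bf (A2)}] There is a smooth map $A:\T\times[-1,2]\to\T^n$ whose projections $A_{I_1}$ and $A_{I_2}$ are embeddings, such that $A(\T\times\{1\})$ is the image of $\gamma$, and $A(s,s')=sq+s'e$ for small $|s'|$, where $q\in\Z^n$ and $e\in\R^n$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:approx}
Let $\mu\in\HH$, with $\lambda=J(\mu)$ in the interior of $\FF$. Then $\mu$ is a limit of measures $\mu_\gamma$ with $\gamma$ admissible and $J(\mu_\gamma)=\lambda$.
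\end{proposition}

\begin{proof}
\emph{Step 1.} By {\bf (L)}, $E_i\to\infty$ as $|v_i|\to\infty$. Take a closed curve $\alpha_*$ that passes several times through one point: once with zero velocity, once with all players moving fast, and, for each $i$, once with player $i$ moving fast and the others at rest. On the support of $\mu_{\alpha_*}$ the $E_i$ are linearly independent, and at one point they are all positive.

Choose finitely many closed curves whose cost vectors contain $\lambda$ in the interior of their convex hull. Consider
\[
\mu'=(1-s-s')\mu_\alpha+s'\mu_{\alpha_*}+s\mu'',
\]
where $\alpha$ is a closed curve and $\mu''$ is a convex combination of the measures of the chosen curves. Take $s>0$ small, and then $s'>0$ and $W_2(\mu_\alpha,\mu)$ much smaller. Then $\mu'$ is close to $\mu$, and $\mu''$ can be chosen so that $J(\mu')=\lambda$. It suffices to approximate $\mu'$.

\emph{Step 2.} Run through each curve appearing in $\mu'$ for a time equal to $j$ times its weight, up to $O(1)$, and join the pieces. This gives closed curves $\gamma_j$ with uniformly bounded speed and $\mu_{\gamma_j}\to\mu'$.

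The homology class $q\in\Z^n$ of $\gamma_j$ has size $O(j)$, and the ratio of consecutive primes tends to one. So, by adding loops of total duration $o(j)$, we can arrange that each block $q_{I_k}$ has one coordinate equal to a prime up to sign, and another coordinate not divisible by that prime. Then both blocks are primitive.

Choose $e$ with $e_{I_k}$ not parallel to $q_{I_k}$, for $k=1,2$. Since $\gamma_j$ is homotopic to $s\mapsto sq$, there is a smooth map $A$ equal to $sq+s'e$ near $s'=0$ and parametrizing $\gamma_j$ at $s'=1$. Both projections of $A$ are embeddings near $s'=0$, and their targets have dimension at least five. By Whitney's theorem, an arbitrarily $C^1$-small perturbation, vanishing near $s'=0$, makes both of them embeddings. After the corresponding change of $\gamma_j$, condition {\bf (A2)} holds and still $\mu_{\gamma_j}\to\mu'$.

\emph{Step 3.} For small $c\in\R^N$, reparametrize $\gamma_j$ by $dt'=\varpi\,dt$, where $\varpi=1+\sum_lc_lE_l(\gamma_j,\dot\gamma_j)$. The new curve has cost $\lambda$ if and only if
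\[
\Phi^i_j(c):=\int\big(L^i(x_i,v_i/\varpi)+F^i-\lambda_i\big)\varpi\,d\mu_{\gamma_j}=0\qquad(i=1,\dots,N).
\]
Near $c=0$, the maps $\Phi_j$ converge in $C^1$ to the map $\Phi$ defined by $\mu'$. We have $\Phi(0)=0$, and the matrix $\partial_{c_l}\Phi^i(0)=-\int E_iE_l\,d\mu'$ is invertible. Hence $\Phi_j$ has a zero $c^j$ for large $j$, with $c^j\to0$. The reparametrized curves satisfy {\bf (A2)}. Their measures converge to $\mu'$ with supports in a fixed compact set, so they also satisfy {\bf (A1)} for large $j$.
\end{proof}

\section{Construction of the equilibria}\label{sec:construction}

\begin{proposition}\label{prop:main}
Every admissible curve $\gamma$ with $\lambda=J(\mu_\gamma)<\overline\lambda$ is the periodic orbit of a periodic equilibrium.
\end{proposition}

We fix such a curve. We identify the annulus $A$ with its image, and we denote its interior by $A^\circ$ and the circle $\{sq:s\in\T\}$ by $\gamma_0$.

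\subsection{Heuristic motivation}
Away from $\gamma$ the players follow a very fast ergodic flow, and a player who does not keep up is almost at rest relative to it. Freezing one player changes the invariant measure of the others. We arrange that, when $i$ is frozen, the others spend nearly all their time where $F^i$ is close to $F^i_+$. Thus a single vector field punishes whoever deviates, without recording who it was.

Near $\gamma$, the incentives come from two functions $a^1(x_{I_1})$ and $a^2(x_{I_2})$, which we call accounts. A large multiple of $a^{k(i)}$ enters the subsolution of player $i$. He cannot change it himself, while a small reaction of the other group changes it a great deal. Finally, the fast flow is slowed down near $\gamma$ so much that every orbit spends almost all its time there.

\subsection{A vector field that punishes every player}
For $\xi\in\Z^n$ and $Y=(Y^0,Y^1,Y^2)\in(\R^n)^3$, put
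\begin{equation}\label{eq:B}
B(x)=Y^0+\cos(2\pi\varphi)\,Y^1+\sin(2\pi\varphi)\,Y^2,\qquad\varphi=\xi\cdot x\in\T .
\end{equation}

\begin{lemma}\label{lem:punish}
Let $\mathcal N\subset(\R^n)^3$ be a Lebesgue null set. There are $\xi$ with $\xi\cdot q=0$, $Y\notin\mathcal N$, $\delta>0$, and smooth functions $h_0>0$ and $v^1_0,\dots,v^N_0$ on $\T^n$ such that:
\begin{itemize}
\item[($a$)] $B$ is uniquely ergodic, and its invariant measure has a positive continuous density;
\item[($b$)] $\GG^i[v^i_0,h_0B]\ge\delta$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $\xi$.} By Theorem \ref{thm:sub}, there are $\delta>0$ and smooth functions $u_i(x_i)$ with
\[
\lambda_i+H^i(x_i,-Du_i)\le F^i_+-5\delta .
\]
Let $U_i=\{F^i>F^i_+-\delta\}$, and let $\chi_i:\T^n\to[0,1]$ be smooth with $\{\chi_i>0\}=U_i$. By uniform continuity, the intersection of $U_i$ with each fibre $\{x_i={\rm const}\}$ contains a ball of fixed radius.

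Both blocks $q_{I_k}$ are nonzero, so there is $\xi\in\Z^n$ with $\xi\cdot q=0$ and $\xi_j\ne0$ for every player $j$. Replace $\xi$ by a large multiple. Then every coset of the group $\{x:x_i=0,\ \xi\cdot x=0\}$ meets $U_i$. By compactness, the averages of $\chi_i$ over these cosets are bounded below by some $c>0$.

\emph{Step 2: choice of $Y$.} Put $\omega_i(\varphi)=\xi_{-i}\cdot B_{-i}$, so that $(N-1)\,\xi\cdot B=\sum_i\omega_i$. Any trigonometric polynomials $\omega_i$ of degree at most one can be obtained, by solving
\[
\xi_j\cdot B_j=\frac1{N-1}\sum_i\omega_i-\omega_j .
\]
So for $\eps>0$ there is a nonempty open set of $Y$ for which
\begin{equation}\label{eq:omega}
\eps<\omega_i(\varphi)-\big(1-\cos2\pi(\varphi-i/N)\big)<3\eps\qquad\text{for all }i,\varphi .
\end{equation}

Fix $i$ and $x_i$, and consider the field $B_{-i}/\omega_i$ on the fibre. Along its orbits, $\dot\varphi=1$. Let $\rho^i=\int_\T B_{-i}/\omega_i\,d\varphi$ and $W(\varphi)=\int_0^\varphi(B_{-i}/\omega_i-\rho^i)$. Since $\xi_{-i}\cdot W=0$, the map $x_{-i}\mapsto x_{-i}-W(\varphi)$ is a volume-preserving diffeomorphism. It conjugates our field to the constant field $\rho^i$.

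For each nonzero integer vector $p$, the number $p\cdot\rho^i$ is real analytic in $Y$ on the convex open set where all the $\omega_j$ are positive. It is not identically zero, as one sees by taking $Y^1=Y^2=0$. Hence, for almost every such $Y$, the field $B_{-i}/\omega_i$ is uniquely ergodic on every fibre, and its invariant measure is Lebesgue measure. The same argument applies to $B/(\xi\cdot B)$ on $\T^n$. We choose $Y\notin\mathcal N$ with all these properties and with \eqref{eq:omega}. A time change gives ($a$).

\emph{Step 3: choice of the speed.} Let $\psi$ be a smooth probability density on $\T$ supported where $1-\cos2\pi\varphi\le\eps$, and set
\[
w(x)=\eps+\sum_j\chi_j(x)\,\psi(\varphi-j/N).
\]
On a fibre $\{x_i={\rm const}\}$, the only invariant probability measure of $B_{-i}/w$ is proportional to $(w/\omega_i)\,dx_{-i}$. By Step 1 and \eqref{eq:omega}, the term $j=i$ of $w$ contributes a mass of at least $c/(4\eps)$, all of it in $U_i$. The remaining terms contribute a mass that stays bounded as $\eps\to0$, uniformly in $x_i$.

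Let $X^i$ be the field on $\T^n$ with $X^i_i=0$ and $X^i_{-i}=B_{-i}/w$, and let $\phi_t$ be its flow. We fix $\eps$ so small that $F^i-F^i_+$ has integral at least $-2\delta$ against every invariant probability measure of $X^i$, for every $i$. Let $f$ be smooth and within $\delta/4$ of $F^i-F^i_+$. For large $\tau$, the time averages of $f$ over $[0,\tau]$ are at least $-5\delta/2$ everywhere. The smooth function
\[
V^i=\frac1\tau\int_0^\tau(\tau-t)\,f\circ\phi_t\,dt
\]
satisfies $X^i\cdot DV^i+f=\frac1\tau\int_0^\tau f\circ\phi_t\,dt$. Therefore $X^i\cdot DV^i+F^i-F^i_+\ge-3\delta$.

Put $h_0=K/w$ and $v^i_0=u_i+V^i/K$. Then $\GG^i[v^i_0,h_0B]\ge2\delta-O(1/K)$, which gives ($b$) for large $K$.
\end{proof}

\subsection{The two accounts}
The next lemma provides functions that increase steeply along $B$ near the annulus, and decrease only very slowly elsewhere. This is where the full strength of {\bf (D)} is used.

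\begin{lemma}\label{lem:accounts}
There is a null set $\mathcal N\subset(\R^n)^3$ with the following property. Let $B$ be given by \eqref{eq:B} with $Y\notin\mathcal N$, and let $k\in\{1,2\}$. There is a smooth function $a^k$, defined near $A^\circ$ and depending only on $x_{I_k}$, such that:
\begin{itemize}
\item[($a$)] $a^k=0$ on $A^\circ$, $B\cdot Da^k=1$, and $q\cdot Da^k=0$ near $\gamma_0$;
\item[($b$)] for every compact $A'\subset A^\circ$ and every $\eta>0$, there is a neighbourhood $U$ of $A'$ such that, for every $r>0$, some smooth function $Q^k$ on $\T^n$, depending only on $x_{I_k}$, satisfies
\[
B\cdot DQ^k\ge-\eta\ \text{ on }\T^n,\qquad Q^k=a^k/r\ \text{ on }U\cap\{|a^k|\le3r\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $I=I_k$ and $m=d|I|\ge8$. For $\theta\in\R^3$ write $\theta Y=\theta_0Y^0+\theta_1Y^1+\theta_2Y^2$. We claim that, for almost every $Y$, the map
\begin{equation}\label{eq:sweep}
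\R^3\times A\to\T^m,\qquad(\theta,p)\mapsto p_I+\theta Y_I,
\end{equation}
is an injective immersion.

Let $\tilde A\subset\R^m$ be the preimage of the embedded surface $A_I$. If \eqref{eq:sweep} is not an injective immersion, then for some unit vector $\theta$ the vector $u=\theta Y_I$ is either tangent to $\tilde A$ or a multiple of a difference of two points of $\tilde A$. Such vectors $u$ depend on at most five parameters, and $\theta$ depends on two. Given $(\theta,u)$, the triples $Y_I$ with $\theta Y_I=u$ form an affine space of dimension $2m$. So the exceptional triples $Y_I$ lie in a countable union of smooth images of manifolds of dimension at most $2m+7<3m$. This proves the claim and defines $\mathcal N$.

Let $\nu$ range over the orthogonal complement in $\R^m$ of the span of $T_{p_I}A_I$ and $Y^0_I,Y^1_I,Y^2_I$. By the tubular neighbourhood theorem, for every $R$ there is $\varrho>0$ such that
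\[
(\theta,p,\nu)\mapsto p_I+\theta Y_I+\nu\qquad(|\theta|<R,\ p\in A^\circ,\ |\nu|<\varrho)
\]
is a diffeomorphism onto an open subset of $\T^m$. In these coordinates,
\[
B_I=\partial_{\theta_0}+\cos(2\pi\varphi)\,\partial_{\theta_1}+\sin(2\pi\varphi)\,\partial_{\theta_2}.
\]
Put $a^k=\theta_0$. The germ of this function along $A^\circ$ does not depend on $R$. Near $\gamma_0$ the annulus is flat and invariant under translations along $q$, so ($a$) holds.

Let $\Theta$ be smooth and nondecreasing, with $\Theta(s)=s$ on $[-3,3]$ and $|\Theta|\le4$. Choose $R$ so large that there is a cut-off $\Lambda_1(\theta)$, supported in $\{|\theta|<R\}$ and equal to one near $0$, with $|D\Lambda_1|\le\eta/8$. Let $\Lambda_2(p,\nu)$ be a compactly supported cut-off equal to one near $A'\times\{0\}$. Then $Q^k=\Theta(\theta_0/r)\Lambda_1\Lambda_2$, extended by zero, satisfies ($b$).
\end{proof}

From now on we fix $B$, $h_0$, $v^i_0$ and $\delta$ from Lemma \ref{lem:punish}, applied with this null set.

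\subsection{Subsolutions near the curve}

\begin{lemma}\label{lem:local}
Let $(t,y)\in\R/T\Z\times\R^{n-1}$ be coordinates near $\gamma$ with $\gamma(t)=(t,0)$, $y_1=a^1$ and $y_2=a^2$. There are real functions $u^i_\eps$, $\varpi_\eps$ and an $\R^{n-1}$-valued function $W_\eps$, smooth in $(t,y,\eps)$ for $(y,\eps)$ near $(0,0)$, with $\varpi_\eps=1$ and $W_\eps=0$ on $\gamma$, such that the following holds. Put
\[
g_\eps(t,y)=(t,y+\eps W_\eps(t,y)),\qquad Z_\eps=\varpi_\eps^{-1}\,(g_\eps)_*\partial_t .
\]
Then, for some $r_1,\eps_1>0$ and all $i$,
\[
\GG^i\big[u^i_\eps+a^{k(i)}/\eps,\ Z_\eps\big]\ge0\qquad\text{for }|y|\le r_1,\ 0<\eps\le\eps_1 .
\]
\end{lemma}

\begin{proof}
Let $\R^d_i\subset\R^n$ be the block of player $i$. Along $\gamma$ the kernel of $dy$ is $\R\dot\gamma$, and $\dot\gamma_{I_k}\neq0$ by {\bf (A2)}. Hence
\begin{equation}\label{eq:inj}
dy\ \text{ is injective on }\bigoplus_{i\notin I_k}\R^d_i\ \text{ along }\gamma,\qquad k=1,2 .
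\end{equation}

\emph{Step 1: order zero.} By \eqref{eq:inj}, we can choose a periodic $\eta^i_*(t)\in\R^{n-1}$ such that
\[
u^i_*(t,y)=\int_0^t\big(\lambda_i-L^i(\gamma_i,\dot\gamma_i)-F^i(\gamma)\big)\,ds+\eta^i_*(t)\cdot y
\]
satisfies $D_iu^i_*=-D_vL^i(\gamma_i,\dot\gamma_i)$ on $\gamma$. This function is periodic because $J(\mu_\gamma)=\lambda$. Equality in Fenchel's inequality gives $\GG^i[u^i_*,\partial_t]=0$ on $\gamma$. So we may write
\[
\GG^i[u^i_*,\partial_t]=\beta^i(t)\cdot y+O(|y|^2).
\]

We look for functions of the following form, with periodic coefficients:
\begin{gather*}
u^i=u^i_*+\eta^i(t)\cdot y,\qquad\varpi=1+\ell(t)\cdot y+\kappa(t)|y|^2,\\
W^k=\sigma^k(t)\cdot y+\varsigma(t)|y|^2\quad(k=1,2),\qquad W^k=0\quad(k>2).
\end{gather*}
We require that
\begin{equation}\label{eq:constraint}
\eta^i(t)\cdot dy\ \text{ vanishes on }\R^d_i\ \text{ along }\gamma .
\end{equation}
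Then $D_iu^i=D_iu^i_*+O(|y|)$. In particular, $S^i:=\lambda_i-F^i+H^i(x_i,-D_iu^i)$ equals $E_i(t)$ on $\gamma$. Moreover,
\[
\GG^i[u^i,\partial_t]=\partial_tu^i-(\partial_t)_i\cdot D_iu^i-H^i(x_i,-D_iu^i)+F^i-\lambda_i .
\]
The derivative of the sum of the second and third terms with respect to $D_iu^i$ vanishes on $\gamma$. Therefore
\begin{equation}\label{eq:first}
\GG^i[u^i,\partial_t]=(\beta^i+\dot\eta^i)\cdot y+O(|y|^2).
\end{equation}

We have $(g_\eps)_*\partial_t=\partial_t+\eps\sum_{k=1}^2\zeta^k\partial_{y_k}$, where $\zeta^k=(\partial_tW^k)\circ g_\eps^{-1}$. Since $D_ia^{k(i)}=0$, we obtain the exact identity
\begin{multline}\label{eq:exact}
\varpi\,\GG^i\big[u^i+a^{k(i)}/\eps,Z_\eps\big]=\GG^i[u^i,\partial_t]-(\varpi-1)S^i+\zeta^{k(i)}\\
+\eps\sum_{k=1}^2\zeta^k\,(\partial_{y_k})_{-i}\cdot D_{-i}u^i .
\end{multline}
Its right-hand side is smooth at $\eps=0$ and vanishes on $\gamma$.

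\emph{Step 2: order one.} We take $P^i=\eta^i+\sigma^{k(i)}\in\R^{n-1}$ as unknowns. Given $P=(P^i)_i$ and $t$, let $\sigma^k$ be the vector of least norm such that $\sigma^k\cdot dy=P^i\cdot dy$ on $\R^d_i$ for every $i\notin I_k$. By \eqref{eq:inj} it exists, is linear in $P$, and is smooth and periodic in $t$. Then $\eta^i=P^i-\sigma^{k(i)}$ satisfies \eqref{eq:constraint}.

Take $\ell(t)=\sum_lE_l(t)c_l$, with constants $c_l\in\R^{n-1}$. By \eqref{eq:first}, the part of \eqref{eq:exact} that is linear in $y$ vanishes if and only if
\begin{equation}\label{eq:ode}
\dot P^i=E_i\sum_lE_lc_l-\beta^i+\eps R^i(t,P,\dot P,\eps).
\end{equation}
Here $R^i$ collects the contributions of $g_\eps^{-1}$ and of the last term in \eqref{eq:exact}. It is smooth, periodic in $t$, affine in $\dot P$, and independent of $\kappa$ and $\varsigma$.

For $P$ in a bounded set and small $\eps$, we can solve \eqref{eq:ode} for $\dot P$. The solution with $P(0)=0$ depends smoothly on $(c,\eps)$, and at $\eps=0$
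\[
P^i(T)=\sum_l\Big(\int_0^TE_iE_l\,dt\Big)c_l-\int_0^T\beta^i\,dt .
\]
The Gram matrix is invertible by {\bf (A1)}. The implicit function theorem gives a smooth $c(\eps)$ for which $P(T)=0$. The corresponding solution is periodic and smooth in $(t,\eps)$.

\emph{Step 3: order two.} When $\kappa=\varsigma=0$, the right-hand side of \eqref{eq:exact} is now at least $-C_1|y|^2$, uniformly for small $(y,\eps)$. Fixed functions $\kappa$ and $\varsigma$ add to it
\[
(\dot\varsigma-E_i\kappa)|y|^2+O(\eps|y|^2+|y|^3).
\]
By {\bf (A1)}, there are $c_*>0$ and a smooth $\psi(t)\ge0$ with mean value one such that $E_i\ge c_*$ on the support of $\psi$, for all $i$. Take
\[
\kappa=-(C_1+1)\psi/c_*,\qquad\dot\varsigma=(C_1+1)(1-\psi).
\]
Then $\varsigma$ is periodic and $\dot\varsigma-E_i\kappa\ge C_1+1$ for all $i$. The conclusion follows for small $r_1$ and $\eps_1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}
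Let $\pi_0:\T^n\to\T^n/\gamma_0$ be the quotient by the circle subgroup $\gamma_0$. Since $\xi\cdot q=0$, the field $B$ projects to a field $\overline B$ on this $(n-1)$-dimensional torus. Any invariant measure of $\overline B$ lifts to an invariant measure of $B$, using Haar measure on the fibres. So $\overline B$ has a unique invariant probability measure $\overline m$, and $\overline m$ has a positive continuous density.

Fix a smooth cut-off $\chi$ equal to one on $[0,1]$ and to zero on $[2,\infty)$.

\smallskip
\emph{Step 1: moving $\gamma_0$ to $\gamma$.} The functions $a^1$ and $a^2$ vanish on $A^\circ$. Their differentials are nonzero and involve disjoint sets of variables, so they are independent. Orientable vector bundles over an annulus are trivial. Hence there are tubular coordinates $(p,z)\in A^\circ\times\R^{n-2}$ with $z_1=a^1$ and $z_2=a^2$.

Let $\phi_s$ be the flow of a vector field on $A^\circ$, supported in the interior of a compact subannulus $A'$ that contains $\gamma_0$ and $\gamma$ in its interior, with $\phi_1(\gamma_0)=\gamma$. For small $r$ put
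\[
\Omega_r=\{p\in A',\ |z|\le r\},\qquad f_r(p,z)=\big(\phi_{\chi(|z|/r)}(p),z\big).
\]
Extended by the identity outside $\Omega_{2r}$, the map $f_r$ is a diffeomorphism of $\T^n$. It preserves $a^1$ and $a^2$, and $|Df_r|\le C/r$. On $\Omega_r$ it coincides with $\hat f(p,z)=(\phi_1(p),z)$, which does not depend on $r$.

The fibres of $\pi_0\circ\hat f^{-1}$ near $\gamma$ are circles, on which $a^1$ and $a^2$ are constant by Lemma \ref{lem:accounts}($a$). So there are coordinates $(t,y)$ as in Lemma \ref{lem:local}, independent of $r$, in which these fibres are the circles $\{y={\rm const}\}$. We apply that lemma. Let $\chi_*$ be a fixed cut-off, equal to one near $\gamma$ and supported in $\{|y|<r_1,\ p\in A'\}$.

\smallskip
\emph{Step 2: the subsolutions.} We will choose a constant $M\ge1$ first, and then a small $r$. Put $\eps=r/M$. Let $Q^1,Q^2$ be given by Lemma \ref{lem:accounts}($b$) with $\eta=\delta/(M\max h_0)$. For small $r$ we have $MQ^k=a^k/\eps$ near $\Omega_{2r}$. Define
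\[
v^i=v^i_0+\chi(2|z|/r)\,\chi_*\,(u^i_\eps-v^i_0)+MQ^{k(i)} .
\]
Take $\rho>0$ so small that $\{|y|\le2\rho\}\subset\Omega_{r/2}\cap\{\chi_*=1\}$. On this set, $v^i=u^i_\eps+a^{k(i)}/\eps$. Put
\[
g(t,y)=\big(t,\ y+\eps\chi(|y|/\rho)W_\eps(t,y)\big).
\]
Since $W_\eps=O(|y|)$, we have $|Dg-{\rm Id}|\le C\eps$ in the coordinates $(t,y)$, uniformly in $\rho$. So $g$ extends by the identity to a diffeomorphism of $\T^n$. Set
\[
f=g\circ f_r,\qquad\pi=\pi_0\circ f^{-1},\qquad\tilde B=f_*B .
\]
Then $\gamma$ is a fibre of $\pi$, and $\pi$ projects $\tilde B$ to $\overline B$. The field $Z_\eps$ is tangent to the fibres of $\pi$ on $\{|y|\le\rho/2\}$.

Outside $\Omega_{2r}$ we have $\tilde B=B$ and $v^i=v^i_0+MQ^{k(i)}$. Since $D_iQ^{k(i)}=0$,
\begin{equation}\label{eq:outside}
\GG^i[v^i,h_0\tilde B]=\GG^i[v^i_0,h_0B]+Mh_0\,B\cdot DQ^{k(i)}\ge0\qquad\text{outside }\Omega_{2r}.
\end{equation}

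On $\Omega_{2r}$ we have $((f_r)_*B)\cdot Da^k=1$, because $f_r$ preserves $a^k$. The field $(f_r)_*B$ is bounded on $\Omega_r$ independently of $r$, and $g$ is the identity outside $\Omega_r$. Hence $\tilde B\cdot Da^k\ge1/2$ on $\Omega_{2r}$ for small $\eps$. Moreover,
\begin{align*}
|\tilde B|&\le C,&|D(v^i-MQ^{k(i)})|&\le C/r&&\text{on }\Omega_r,\\
|\tilde B|&\le C/r,&|D(v^i-MQ^{k(i)})|&\le C&&\text{on }\Omega_{2r}\setminus\Omega_r .
\end{align*}
Here $C$ does not depend on $M$, $r$ or $\rho$, provided that $r$ is small. Fix $M=2C^2+2$, and then fix $r$ small enough for all of the above. We obtain
\begin{equation}\label{eq:inside}
\tilde B_{-i}\cdot D_{-i}v^i\ge\frac M{2r}-\frac{C^2}r>0\qquad\text{on }\Omega_{2r}.
\end{equation}
By continuity, the left-hand side is positive for all $i$ on an open set $O\supset\Omega_{2r}$.

\smallskip
\emph{Step 3: the feedback.} Define
\[
b=\chi(4|y|/\rho)\,Z_\eps+h\,\tilde B,
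\]
where $h\ge0$ is smooth and has the following properties:
\begin{itemize}
\item $h>0$ outside $\gamma$, and $h=|y|^{2n}$ near $\gamma$;
\item $h=h_0$ outside $O$, and $h\ge h_0$ outside $\Omega_{2r}$;
\item $h$ is so large on the compact set $\Omega_{2r}\setminus\{|y|<\rho/4\}$ that $\GG^i[v^i,b]\ge0$ there for all $i$.
\end{itemize}
The last requirement can be met by \eqref{eq:inside}. On $\{|y|\le\rho/4\}$, the inequality $\GG^i[v^i,b]\ge0$ follows from Lemma \ref{lem:local} and \eqref{eq:inside}. Outside $\Omega_{2r}$ it follows from \eqref{eq:outside}, because increasing $h$ on $O$ only increases $\GG^i$. Thus $\GG^i[v^i,b]\ge0$ on $\T^n$. Also $b=\partial_t$ on $\gamma$, so $\gamma$ is an orbit of $b$.

\smallskip
\emph{Step 4: unique ergodicity.} Let $m$ be an invariant probability measure of $b$. For every smooth function $\psi$ on $\T^n/\gamma_0$,
\[
0=\int b\cdot D(\psi\circ\pi)\,dm=\int h\,(\overline B\cdot D\psi)\circ\pi\,dm .
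\]
So $\pi_\sharp(hm)$ is invariant for $\overline B$, and equals $c\,\overline m$ for some $c\ge0$. Let $\Delta$ be the distance to the point $\pi(\gamma)$. Near $\gamma$ the function $\Delta\circ\pi$ is comparable to $|y|$, so $h\le C'(\Delta\circ\pi)^{n-1}$ on $\T^n$. Therefore
\[
c\int\Delta^{1-n}\,d\overline m=\int_{\T^n\setminus\gamma}h\,(\Delta\circ\pi)^{1-n}\,dm\le C'.
\]
The function $\Delta^{1-n}$ is not integrable in dimension $n-1$, so $c=0$. Hence $hm=0$, and $m$ is carried by $\gamma$. Lemma \ref{lem:verif} completes the proof. \qed

\subsection{Existence of Nash equilibria in pure strategies}

\begin{proof}[Proof of Theorem \ref{thm:main}($ii$) and ($iii$)]
Part ($ii$) follows from Propositions \ref{prop:approx} and \ref{prop:main}. For ($iii$), let $\mu\in\RR$, let $\mu_1$ be as in {\bf (S)}, and let $J(\mu_2)$ be an interior point of $\FF$. For small $s>0$, the measure $(1-s-s^2)\mu+s\mu_1+s^2\mu_2$ satisfies the hypotheses of ($ii$), and it tends to $\mu$ as $s\to0$. Finally, $\RR$ is closed.
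\end{proof}

\begin{corollary}\label{cor:generic}
Assume {\bf (L)} and {\bf (D)}. The couplings $(F^1,\dots,F^N)\in C^\infty(\T^n)^N$ that satisfy {\bf (S)} form a set that is open in the $C^0$ topology and dense in the $C^\infty$ topology. For each of them the game has a smooth feedback equilibrium.
\end{corollary}

\begin{proof}
Both $J_i(\mu)$ and $\overline\lambda_i$ are $1$-Lipschitz in $F^i$ for the uniform norm. This gives openness.

For density, approximate $F^i$ by a trigonometric polynomial, and add a small harmonic of higher degree in a coordinate of $x_{-i}$. We may thus assume that each $F^i(x_i,\cdot)$ is a nonconstant trigonometric polynomial. Its maximum set is then Lebesgue null.

Choose closed curves $\alpha^j=(\alpha^j_1,\dots,\alpha^j_N)$ with $\int(L^i+F^i_+)\,d\mu_{\alpha^j_i}\to\overline\lambda_i$ for all $i$. A common period is obtained by first making the periods rational. Along a subsequence, the position marginals of $\mu_{\alpha^j}$ converge to some $m$.

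Replace $F^i$ by $F^i(x_i,x_{-i}+\tau_i)$. This leaves $F^i_+$ and $\overline\lambda_i$ unchanged, and the new costs satisfy
\[
J_i(\mu_{\alpha^j})\to\overline\lambda_i-\int\big(F^i_+(x_i)-F^i(x_i,x_{-i}+\tau_i)\big)\,dm .
\]
By Fubini's theorem, the integral is positive for almost every $\tau_i$. So {\bf (S)} holds for some arbitrarily small $\tau_1,\dots,\tau_N$.
\end{proof}

A mixed equilibrium in the sense of \cite{Me} is a family $(\nu_1,\dots,\nu_N)$ in which $\nu_i$ is a Mather measure of $L^i+V^i$, where $V^i(x_i)=\int F^i\prod_{j\ne i}d\nu_j$.

\begin{corollary}
Assume {\bf (L)}, {\bf (F)}, {\bf (D)} and {\bf (S)}. For every mixed equilibrium, the product $\nu_1\otimes\dots\otimes\nu_N$ is a limit of measures of periodic equilibria. The same holds for every Mather measure $\mu$ of a Lagrangian $L_\theta$ with $J(\mu)\le\overline\lambda$.
\end{corollary}

\begin{proof}
These measures have compact support and are invariant for a second-order equation, so they are holonomic. The product costs player $i$ exactly $\act(L^i+V^i)$, which is at most $\overline\lambda_i$ because $V^i\le F^i_+$. Apply Theorem \ref{thm:main}($iii$).
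\end{proof}

\section{Limit of Nash equilibria}\label{sec:limit}

Let $d\ge1$ be arbitrary, and note that {\bf (D)} holds for $N\ge16$. Suppose that $L^i=L$ satisfies {\bf (L)} and that
\[
F^i(x)=F\Big(x_i,\frac1{N-1}\sum_{j\ne i}\delta_{x_j}\Big),
\]
where $F$ is continuous on $\T^d\times\PP(\T^d)$ and the functions $F^i$ are smooth for every $N$. For a measure $\nu$ on $\T^d\times\R^d$ with position marginal $m_\nu$, put
\[
\mathcal E(\nu)=\int\big(L(x,v)+F(x,m_\nu)\big)\,d\nu,\qquad F_+(x)=\max_mF(x,m).
\]
Solutions of the ergodic MFG system correspond to holonomic measures with
\begin{equation}\label{eq:mfg}
\mathcal E(\nu)=\act\big(L+F(\cdot,m_\nu)\big);
\end{equation}
see \cite{Ca,Me}. We call $\nu$ a \emph{stationary limit} if, for all large $N$, there are equilibrium measures $\mu^N$ of the $N$-player game such that
\begin{equation}\label{eq:limit}
\int W_2^2\Big(\frac1N\sum_{j=1}^N\delta_{(x_j,v_j)},\ \nu\Big)\,d\mu^N\to0 .
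\end{equation}
By a diagonal argument, the set of stationary limits is closed.

\begin{theorem}\label{thm:limit}
Every stationary limit $\nu$ is holonomic and satisfies $\mathcal E(\nu)\le\act(L+F_+)$. Conversely, every $\nu\in\HH(\T^d)$ with $\mathcal E(\nu)<\act(L+F_+)$ is a stationary limit of periodic equilibria, whose costs converge to $\mathcal E(\nu)$ uniformly over the players.
\end{theorem}

\begin{proof}
By uniform continuity of $F$, the common minmax value $\overline\lambda^N$ of the $N$-player game converges to $\act(L+F_+)$.

Assume \eqref{eq:limit}. The mean of the $N$ marginals of $\mu^N$ is holonomic, and it converges to $\nu$ by convexity of $W_2^2$. Also $\frac1N\sum_iJ_i(\mu^N)\to\mathcal E(\nu)$. The first claim now follows from Theorem \ref{thm:main}($i$).

For the converse, let $\alpha$ be a closed curve of period $T$ with $\mu_\alpha$ close to $\nu$ and $\mathcal E(\mu_\alpha)<\act(L+F_+)$. Consider the closed curve $\alpha^N(t)=(\alpha(t+jT/N))_{j=1}^N$. Its empirical measure of positions and velocities converges to $\mu_\alpha$ uniformly in $t$. All players have the same cost along it, and this cost converges to $\mathcal E(\mu_\alpha)$. So $\mu_{\alpha^N}$ satisfies the inequalities in {\bf (S)} for large $N$. By Theorem \ref{thm:main}($iii$), it is a $W_2$-limit of measures of periodic equilibria. The costs and the integral in \eqref{eq:limit} are $W_2$-continuous, and a diagonal argument concludes the proof.
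\end{proof}

Thus, for feedback equilibria, the optimality condition \eqref{eq:mfg} is replaced by an inequality involving $F_+$. Monotonicity does not restore it.

\begin{corollary}
Let $L=|v|^2/2$ and $F(x,m)=(K*m)(x)$, where $K$ is smooth and even and all its Fourier coefficients are positive. Then Lebesgue measure is the only distribution of positions that solves the ergodic MFG system. However, $m\otimes\delta_0$ is a stationary limit for every $m\in\PP(\T^d)$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:mfg} means that $\nu=m\otimes\delta_0$, with $m$ carried by the minimum set of $K*m$. Then
\[
\sum_{p\in\Z^d}\hat K(p)|\hat m(p)|^2=\min K*m\le\hat K(0),
\]
so $m$ is Lebesgue measure.

On the other hand, $K(x)<K(0)$ for $x\ne0$, and $\act(L+F_+)=K(0)$. Every measure $m\otimes\delta_0$ is holonomic, and $\mathcal E(m\otimes\delta_0)<K(0)$ unless $m$ is a Dirac mass. Theorem \ref{thm:limit} applies, and Dirac masses are obtained by closure.
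\end{proof}

\section{Future directions}\label{sec:future}

We do not know whether Theorem \ref{thm:main} holds for the finitely many pairs $(d,N)$ excluded by {\bf (D)}, such as two players on a circle. We also make no existence claim when {\bf (S)} fails.

A symmetric Lipschitz feedback leaves the diagonal of $(\T^d)^N$ invariant, so the lack of symmetry in our periodic equilibria cannot be avoided in general. One may ask what symmetric feedbacks can achieve if the Nash property is required only from almost every initial position. Finally, our construction uses large speeds and the absence of noise. It does not decide the convergence of the second-order ergodic Nash system, the question raised in \cite{CR}.

\end{document}
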